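\documentclass[reqno,10pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rmk}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Data assimilation from a single point]{Data assimilation for the Navier--Stokes equations from Taylor observables at a single point}
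\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the order of a local observable can replace the spatial density of observations. Consider the two-dimensional Navier--Stokes equations in a periodic, mean-free setting, with any smooth force that has bounded derivatives and may depend on time. The time series of $O(G\log G)$ spatial derivatives of the velocity at one prescribed point determine the long-time behavior of the flow. Here $G$ is the Grashof number, and the implied constant depends on one shape factor of the force. This is the number of nodes that the theorem of Azouani, Olson, and Titi requires to be spread over the whole domain. The same number of equally spaced nodes on a sufficiently small circle is also determining. We give an assimilation cycle, with one strictly convex minimization per step, that recovers the flow from exact one-point data at an exponential rate in every Sobolev norm. The underlying estimate is a Schwarz lemma for differences of solutions, which needs no boundary conditions. It also shows that two uniformly regular flows, on the three-dimensional torus or inside no-slip walls, converge to each other if they share at one interior point a Taylor polynomial whose degree is polynomial in their a priori bounds.
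\end{abstract}

\maketitle

{\noindent\small\textbf{Keywords:} data assimilation, Navier--Stokes equations, local observables, Taylor interpolant, determining nodes, synchronization, Carleman estimates, convexification}

\section{Introduction}\label{sect:intro}

Data assimilation seeks to reconstruct the state of a system from its governing equations and an incomplete record of measurements. For fluids, the standard test problem is the two-dimensional (2D) Navier--Stokes system
\begin{align}\label{eq:nse}
 \partial_tu+(u\cdot\nabla)u=-\nabla p+\nu\Delta u+f,\qquad \nabla\cdot u=0,
\end{align}
in which the viscosity $\nu$ and the force $f$ are known and the initial velocity is not. Finitely many Fourier modes \cite{FP} or nodal values \cite{FT} are \emph{determining}: two solutions whose observations agree asymptotically must converge to each other. On the torus, Jones and Titi \cite{JT} showed that a grid of $O(G)$ nodes is determining, where $G$ is the Grashof number. Azouani, Olson, and Titi \cite{AOT} showed that a nudging algorithm recovers the flow from a grid of $O(G\log G)$ nodes. Both proofs use a Poincar\'e inequality on each cell of the grid, so both need observations in every part of the domain.

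Biswas, Brown, and Martinez \cite{BBM} freed the observations from a regular grid. They cover the domain by cells of varying size and allow each cell its own local observable, which may be of higher order, for example a Taylor polynomial. In their theorems, higher order yields convergence in stronger norms. It does not relax the condition on the cells, whose largest diameter must be as small as in \cite{AOT}. This raises the question of whether order can be traded for density, and at what cost. We answer it in the extreme case of a single cell. \emph{For the 2D periodic problem with a smooth force of fixed shape, $O(G\log G)$ Taylor coefficients at one arbitrary point suffice to recover the flow.} Thus all of the measurements can be moved to one point without increasing their order of magnitude.

In one space dimension such localization is known: two nearby nodes are determining for the Ginzburg--Landau equation \cite{Ku}, and four for the Kuramoto--Sivashinsky equation \cite{FK}. There, finitely many derivatives at a point form a complete set of Cauchy data, which is never the case in the plane. For \eqref{eq:nse} with a steady analytic force, Friz and Robinson \cite{FR} (see also \cite{KR}) proved that almost every choice of sufficiently many nodes distinguishes the elements of the global attractor. Their count is proportional to the attractor dimension, and so is smaller than ours. However, their method does not apply to a prescribed set of nodes or to general time-dependent forces, and it gives no algorithm. Biswas, Bradshaw, and Jolly \cite{BBJ} gave a nudging algorithm that uses data from a subdomain. It recovers the flow up to a tolerance if the radius of analyticity is large, with a number of observations that is exponentially large in a spectral cutoff. It recovers the flow exactly when only a thin boundary layer is unobserved. Our results require neither analyticity nor genericity.

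The mechanism is an analogue of the Schwarz lemma. If the difference of two solutions vanishes to order $n$ at a point throughout a time interval, then it is smaller on $B_{\lambda R}$ than on $B_R$ by a factor of about $\lambda^n$, after the time interval is shortened. On the torus we take both balls larger than a period cell. The two spatial norms are then equivalent, and the gain becomes a contraction in time.

The Schwarz lemma comes from a Carleman estimate with a singular, time-independent weight. Estimates of this type, and the way to cut them off in time, are due to Vessella \cite{Ve} and Escauriaza and Vessella \cite{EV}. Strong unique continuation for the Navier--Stokes and Stokes systems was obtained in \cite{IK,LW} by coupling a parabolic estimate for the vorticity to an elliptic one for the velocity, and we use the same coupling. What matters here is how the order depends on the flow. Treating transport as a perturbation leads to an order quadratic in the velocity, as in \cite{CK}, and hence to at least $G^2$. We keep the transport term in the principal part and obtain a linear dependence; elliptic precedents are \cite{DF,BC}. We also use the equation to reduce the roughly $n^2$ coefficients of a Taylor polynomial to $4n+2$ observed signals. Our algorithm is variational. The idea of making a least-squares functional convex with a Carleman weight is Klibanov's \cite{Kl}; see \cite{NN} for a related method for an inverse problem for \eqref{eq:nse}.

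Section \ref{sect:prelim} fixes the setting and the a priori bounds. Section \ref{sect:obs} introduces the observables and the assimilation cycle. The main results are stated in Section \ref{sect:statements}, along with remarks on their scope, and are proved in Section \ref{sect:proofs}. The absorbing ball estimates are derived in Appendix \ref{sect:app}.

\section{Mathematical Preliminaries}\label{sect:prelim}

Replacing $u,t,f$ by $u/\nu$, $\nu t$, $f/\nu^2$, we set $\nu=1$. Let $d\in\{2,3\}$ and $\T^d=\R^d/2\pi\mathbb{Z}^d$. Velocity fields on $\T^d$ are always mean-free and divergence-free, and are identified with their periodic extensions. The observation point is taken as the origin, and $B_R$ is the ball of radius $R$ about it. We write
\[
 I=(-1,1),\qquad I'=(-\tfrac12,\tfrac12),\qquad \omega_v=\curl v .
\]
Unless stated otherwise, $c$ denotes a positive universal constant that may change from line to line. For a space-time set $Q$, put
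\[
 [z]_Q^2:=\int_Q\big(|z|^2+|\nabla z|^2+|\nabla\curl z|^2\big)\,dx\,dt .
\]

Let $P_v=\partial_t+v\cdot\nabla-\Delta$. With $\zeta=\curl z$, define
\begin{align*}
 \NN(v)&:=P_v\omega_v-\{\omega_v\cdot\nabla v\}-\curl f,\\
 L_{v,u}z&:=P_v\zeta+z\cdot\nabla\omega_u-\{\zeta\cdot\nabla v+\omega_u\cdot\nabla z\},
\end{align*}
where the terms in braces are present only if $d=3$. Solutions of \eqref{eq:nse} satisfy $\NN(u)=0$, and for any two fields
\begin{align}\label{eq:diff}
 \NN(v)-\NN(u)=L_{v,u}(v-u).
\end{align}

\begin{Def}\label{def:adm}
Let $\La\ge1$. A Lipschitz, divergence-free field $v$ is \emph{$\La$-admissible} on a space-time set if, almost everywhere on that set,
\[
 |v|+|\nabla v|\le\La,\qquad |\nabla\omega_v|\le\La^{3/2},\qquad |\partial_tv|\le\La^2 .
\]
\end{Def}

On $\T^2$ we make the following assumption on the force.
\begin{itemize}
\item[(F)] The field $f$ is mean-free, divergence-free, and smooth on $\T^2\times[0,\infty)$, and it is bounded along with each of its derivatives. The numbers $G,\sigma\ge3$ satisfy
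\[
 \sup_t\|f(t)\|_{L^2}\le G,\qquad \sup_t\|\curl f(t)\|_{L^\infty}\le\sigma G .
\]
\end{itemize}
Thus $G$ bounds the Grashof number and $\sigma$ is a shape factor. Set
\begin{align}\label{def:Gamma}
 \Gamma:=G\,(\log\sigma)\log(\sigma G)+(\sigma G)^{1/2}.
\end{align}
Then $\Gamma=O(G\log G)$ for fixed $\sigma$, and $\Gamma\le cG\log^2G$ whenever $\sigma\le G$. Under (F), each initial velocity in $L^2$ generates a unique global solution, which is smooth for $t>0$. The next statement is proved in Appendix \ref{sect:app}.

\begin{Prop}\label{prop:ball}
Assume \textup{(F)}. There is a universal $c_*\ge1$ such that, with $\La=c_*\Gamma$, every solution $u$ is $\La$-admissible after some finite time and then also satisfies
\begin{align}\label{eq:heatbound}
 |(\partial_t-\Delta)\omega_u|\le\La^{5/2}.
\end{align}
\end{Prop}

Whenever (F) is assumed, $\La$ means $c_*\Gamma$, and $C$ denotes a constant that may depend on $f,G,\sigma$ and on the orders of differentiation involved. We use the classical smoothing property of the 2D equations \cite{CF,Te} in the following form. Let $u,v$ be solutions on $[t_0,\infty)$ whose $L^2$ norms at $t_0$ are at most $2\pi\La$. Then for every $\ell$,
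\begin{align}\label{eq:smooth}
 \|u\|_{C^\ell(\T^2\times[t_0+1,t_0+3])}\le C,\qquad
 \|v-u\|_{C^\ell(\T^2\times[t_0+1,t_0+3])}\le C\|(v-u)(t_0)\|_{L^2},
\end{align}
with $C$ independent of $t_0$. The second bound holds because solutions depend Lipschitz continuously on their data in $L^2$, and $v-u$ solves a linear Stokes system with uniformly smooth coefficients for $t\ge t_0+\frac12$. At the level of $H^2$ we need an explicit constant.

\begin{Lem}\label{lem:energy}
Let $\Om$ be $\T^d$, or a smooth bounded domain with the no-slip condition. Let $u,v$ be solutions on $[t_0,t_0+3]$ with the same force, continuous in $L^2$ and smooth for $t>t_0$. Suppose that $u$ is $\La$-admissible and, unless $\Om=\T^2$, that $v$ is too. Then $w=v-u$ satisfies
\begin{gather}
 \frac{d}{dt}\|w\|_{L^2}^2+2\|\nabla w\|_{L^2}^2\le2\La\|w\|_{L^2}^2,\label{eq:energy}\\
 \|w\|_{L^2(t_0+1,t_0+3;H^2)}\le e^{c\La}\|w(t_0)\|_{L^2},\qquad c=c(\Om).\label{eq:H2}
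\end{gather}
\end{Lem}

\begin{proof}
Testing the equation for $w$ with $w$ gives \eqref{eq:energy}. We also have
\[
 \frac{d}{dt}\|\nabla w\|_{L^2}^2+c^{-1}\|w\|_{H^2}^2\le c\La^2\|\nabla w\|_{L^2}^2 .
\]
On $\T^2$ this follows by testing $L_{v,u}w=0$ with $\omega_w$, since the transport term drops out. In the other cases, test the velocity equation with the Stokes operator applied to $w$, and use $|v\cdot\nabla w+w\cdot\nabla u|\le\La(|\nabla w|+|w|)$. Now multiply by $t-t_0-\frac12$, integrate over $(t_0+\frac12,t_0+3)$, and bound $\int\|\nabla w\|_{L^2}^2\,dt$ by \eqref{eq:energy}.
\end{proof}

\section{Observables at a Single Point}\label{sect:obs}

We write $T_nu=(\partial_x^\alpha u(0))_{|\alpha|\le n}$ for the coefficients of the Taylor interpolant of degree $n$, with the Euclidean norm. In two dimensions, few of them need to be measured. Identify $x$ with $x_1+ix_2$, and let $\partial=\frac12(\partial_1-i\partial_2)$ and $\bar\partial=\frac12(\partial_1+i\partial_2)$.

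\begin{Def}\label{def:obs}
Let $d=2$ and $U=u_1+iu_2$. The \emph{reduced Taylor observable} of order $n$ is
\[
 \DD_nu:=\big(U(0),\ \partial U(0),\dots,\partial^nU(0),\ \bar\partial U(0),\dots,\bar\partial^nU(0)\big).
\]
For $0<h\le1$, the \emph{polygonal observable} is $\PP_{n,h}u:=(U(he^{i\theta_j}))_{0\le j\le2n}$, where $\theta_j=\theta_0+2\pi j/(2n+1)$ and $\theta_0$ is arbitrary. Each observable consists of $4n+2$ real numbers.
\end{Def}

\begin{Lem}\label{lem:jets}
Let $d=2$ and let $u$ be a smooth solution of \eqref{eq:nse} near the origin on a time interval. Then $T_nu(t)$ is a polynomial function, depending only on $n$, of the real and imaginary parts of $\partial_t^l\DD_nu(t)$, $0\le l\le n$, and of finitely many derivatives of $f$ at $(0,t)$.
\end{Lem}

\begin{proof}
We show by induction on $j\le n$ that $T_ju$ has this form, with at most $j$ time derivatives. This is clear for $j=0$. Write $\omega=\omega_u$. Incompressibility gives $2\partial U=i\omega$. So the derivatives of $U$ of order $j+1$ are $\bar\partial^{j+1}U$, which is observed, and $\frac i2\partial^\alpha\bar\partial^\beta\omega$ with $\alpha+\beta=j$. The derivative $\partial^j\omega=-2i\partial^{j+1}U$ is observed, and $\bar\partial^j\omega$ is its conjugate. If $\alpha,\beta\ge1$, then
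\[
 4\partial^\alpha\bar\partial^\beta\omega=\partial^{\alpha-1}\bar\partial^{\beta-1}\big(\partial_t\omega+u\cdot\nabla\omega-\curl f\big).
\]
At the origin, the right side is a polynomial in $T_ju$, $\partial_tT_ju$, and derivatives of $f$.
\end{proof}

\begin{Lem}\label{lem:polygon}
For every $w\in C^{n+1}(\overline{B_1})$ and $0<h\le1$,
\[
 |\DD_nw|\le C_n\big(h^{-n}|\PP_{n,h}w|+h\|w\|_{C^{n+1}}\big).
\]
\end{Lem}

\begin{proof}
Expand $W=w_1+iw_2$ as $\sum_{\alpha+\beta\le n}c_{\alpha\beta}x^\alpha\bar x^\beta+O(|x|^{n+1}\|w\|_{C^{n+1}})$. For $|l|\le n$, averaging $e^{-il\theta_j}W(he^{i\theta_j})$ over $j$ retains only the monomials with $\alpha-\beta=l$, because $|\alpha-\beta-l|\le2n$. The average is therefore $h^{l}c_{l,0}$ if $l\ge0$ and $h^{|l|}c_{0,|l|}$ if $l<0$, up to an error $C_nh^{|l|+1}\|w\|_{C^{n+1}}$. Divide by $h^{|l|}$.
\end{proof}

\subsection{The weight}\label{sect:weight}
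Let $R\ge1$, $m\ge3$, $a>0$, and $0<\delta\le1/100$, and put $r=|x|/R$. Choose a smooth cutoff $0\le\chi\le1$ that is supported in $\{\delta<r<1\}$ and equals $1$ on $\{2\delta\le r\le1-1/m\}$. We require $|\nabla\chi|+|\nabla^2\chi|$ to be at most $c\delta^{-2}$ on the inner transition layer and at most $cm^2$ on the outer one. Define
\begin{align}\label{def:weight}
 \rho(x)=r^{-m}e^{ar},\qquad \eta(t)=\min\{1,2-2|t|\},\qquad \Psi(x,t)=\eta(t)^m\chi(x)\rho(x)\quad(t\in I).
\end{align}

\subsection{The assimilation cycle}\label{sect:cycle}
Assume (F). Given $n\ge6$, take
\begin{align}\label{eq:params}
 R=100,\qquad m=n-3,\qquad a=m/2,\qquad k=n+3 .
\end{align}
The remaining parameters are $\delta$ and two numbers $\eps,K>0$. For periodic functions, define
\[
 \|F\|_\Psi:=e^{-2m}\|\Psi F\|_{L^2(B_R\times I)},\qquad
 \|z\|_b^2:=e^{-2m}\|z\|_{L^2(I;H^2)}^2+\eps^2\|z\|_{L^2(I;H^k)}^2 .
\]
We use the same symbols for the translates of these norms to the windows $I_j=(2j-1,2j+1)$. Let $\KK_j$ be the set of velocity fields in $L^2(I_j;H^k(\T^2))$ that are $\La$-admissible and satisfy \eqref{eq:heatbound}. This set is closed, convex, and contains $0$. Its elements need not solve \eqref{eq:nse}.

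The input is a signal $y\in L^2_{loc}$ that approximates $T_nu$. Start from $\hat v_0=0$, and for $j=1,2,\dots$ perform two steps.
\begin{itemize}
\item \emph{Forecast.} Let $v_j^b$ solve \eqref{eq:nse} with $v_j^b(2j-2)=\hat v_{j-1}$.
\item \emph{Analysis.} Let $v_j^a$ minimize over $\KK_j$ the functional
\begin{align}\label{def:cost}
 \JJ_j(v):=\|\NN(v)\|_\Psi^2+\|v-v_j^b\|_b^2+K^2\|T_nv-y\|_{L^2(I_j)}^2,
\end{align}
and set $\hat v_j=v_j^a(2j)$.
\end{itemize}
The output is $\tilde v(t):=v_j^b(t)$ for $2j-1\le t<2j+1$. It depends only on the values of $y$ before time $t$. In the language of variational assimilation, \eqref{def:cost} is a weak-constraint 4D-Var cost, with a model error term, a background term, and an observation term.

\section{Statements of Main Results}\label{sect:statements}

The first theorem says that both observables of Definition \ref{def:obs} are determining once $n$ is comparable to the number $\Gamma$ in \eqref{def:Gamma}.

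\begin{Thm}\label{thm:det}
There is a universal $c$ with the following property. Assume \textup{(F)} and let $n\ge c\Gamma$. Let $\OO$ be $\DD_n$, or $\PP_{n,h}$ with $0<h\le h_0$, where $h_0>0$ depends only on $f,G,\sigma,n$. Then the difference $w$ of any two solutions of \eqref{eq:nse} on $\T^2$ satisfies, for all sufficiently large $t$,
\begin{align}\label{eq:squeeze}
 \|w(t+2)\|_{L^2}\le e^{-n/2}\|w(t)\|_{L^2}+C\|\OO w\|_{L^2(t+1,t+3)},
\end{align}
where $C$ depends only on $f,G,\sigma$ and $\OO$. In particular, if $\OO w(t)\to0$ as $t\to\infty$, then $\|w(t)\|_{H^\ell}\to0$ for every $\ell$.
\end{Thm}

The second theorem shows that the cycle of Section \ref{sect:cycle} recovers the flow with no knowledge of its initial state.

\begin{Thm}\label{thm:sync}
There is a universal $c$ with the following property. Assume \textup{(F)} and let $n\ge c\Gamma$. One can choose $\eps,\delta,K$, depending only on $f,G,\sigma,n$, so that the following hold.
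\begin{enumerate}
\item For every input $y\in L^2_{loc}$, each $\JJ_j$ is strongly convex on $\KK_j$ and has a unique minimizer there.
\item For every solution $u$ on $\T^2$ there is a time $t_0$ such that, for every $\ell$ and all $t\ge t_0$,
\begin{align}\label{eq:sync}
 \|\tilde v(t)-u(t)\|_{H^\ell}\le C\Big(e^{-n(t-t_0)/4}+\sup_{j\ge1}\|y-T_nu\|_{L^2(I_j)}\Big),
\end{align}
where $C$ depends only on $f,G,\sigma,n,\ell$.
\end{enumerate}
If the $4n+2$ real signals $\DD_nu$ are known exactly, then Lemma \ref{lem:jets} supplies $y=T_nu$, and $\tilde v-u$ tends to zero exponentially in every Sobolev norm.
\end{Thm}

The next theorem is local and assumes nothing about the flow outside a ball.

\begin{Thm}[Schwarz lemma]\label{thm:schwarz}
Let $d\in\{2,3\}$ and $R\ge1$. There is $c=c(R)$ with the following property. Let $u,v$ be smooth, $\La$-admissible solutions of \eqref{eq:nse} on $\overline{B_R\times I}$ with the same force. Suppose that $n\ge c\La$ and $T_nu=T_nv$ on $I$. Then $w=v-u$ satisfies
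\begin{align}\label{eq:schwarz}
 [w]_{B_{\lambda R}\times I'}\le n^3e^{c\La}\,\lambda^{n-3}\,[w]_{B_R\times I}\qquad(0<\lambda\le1).
\end{align}
If $d=2$, it suffices to assume $\DD_nu=\DD_nv$ on $I$.
\end{Thm}

Finally, we treat walls and three dimensions. Here the a priori bounds are a hypothesis, and the observations are assumed to agree exactly.

\begin{Thm}\label{thm:walls}
Let $\Om$ be $\T^3$, or a smooth, bounded, connected domain in $\R^2$ or $\R^3$ that contains the origin, with the no-slip condition. There are constants $C,\gamma$ depending only on $\Om$ and the position of the origin, with $\gamma=1$ for $\T^3$, such that the following holds. Let $u,v$ be smooth, $\La$-admissible solutions on $\overline\Om\times[0,\infty)$ with the same force. If $n\ge C\La^\gamma$ and $T_nu=T_nv$ for all $t\ge0$, then
\[
 \|(v-u)(t+3)\|_{L^2}\le\tfrac12\|(v-u)(t)\|_{L^2}\qquad(t\ge0).
\]
\end{Thm}

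\begin{Rmk}
In a planar no-slip domain with a smooth force whose derivatives are bounded, classical regularity theory makes every solution eventually $\La$-admissible for some $\La=\La(\Om,f)$. Theorem \ref{thm:walls} then applies to all solutions for large times, and convergence in every $H^\ell$ follows by interpolation. We do not estimate this $\La$ in terms of $G$.
\end{Rmk}

\begin{Rmk}[Optimality of the local rate]
Let $d=2$, $R=1$, and fix $\La$. With $N=4n+2$ signals, Theorem \ref{thm:schwarz} determines the flow on $B_\lambda$ to accuracy $O(N^3\lambda^{N/4-4})$. No choice of $N$ real linear functionals of the velocity can improve the exponent by more than a factor of about two. Indeed, let $f=0$. For each holomorphic polynomial $F$, the field $w_1-iw_2=F$ is a steady potential flow and solves \eqref{eq:nse}. The polynomials $\sum_{j\le N/2}c_jx^j$ form a space of real dimension greater than $N$. So one of them, with $\sum|c_j|^2=1$, has the same observations as the zero solution. After division by $2(N+1)^{3/2}$ it is $1$-admissible, and orthogonality of the monomials gives
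\[
 \|w\|_{L^2(B_\lambda)}\ge\tfrac12(N+1)^{-2}\lambda^{N/2+1}.
\]
Volume elements on a square grid do much worse. The flow $F=(h/20)e^{2\pi(x-1)/h}$ has zero average on every grid square of side $h\le1$, so $N\approx h^{-2}$ averages leave an error of at least $e^{-c\sqrt N}$ on $B_{1/2}$. See \cite{BG} for optimal recovery of Stokes flows with incomplete boundary information.
\end{Rmk}

\begin{Rmk}[Limitations]
The constants $K$, $1/h_0$, and $C$ in Theorems \ref{thm:det} and \ref{thm:sync} involve derivatives of the solutions of order comparable to $n$. We do not estimate them and expect them to be very large. Moreover, passing from $\DD_nu$ to $T_nu$ differentiates the data in time. The theorems therefore bound the number of measurements, and not the precision they require. We do not know whether $G\log G$ is the smallest possible order, or whether a nudging equation can replace the variational cycle.
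\end{Rmk}

\section{Proofs of Main Results}\label{sect:proofs}

We begin with the Carleman estimate. Until the end of Section \ref{sect:schwarz}, constants may depend on $R$, and $\|\cdot\|$ is the space-time $L^2$ norm.

\begin{Lem}\label{lem:carleman}
There is $c_0\ge1$ with the following property. Let $b$ be a Lipschitz field on $B_R\times I$ with $|b|+|\nabla b|\le\La$ and $|\partial_tb|\le\La^2$, where $\La\ge1$, and let $c_0\La\le a\le m/2$. If $\phi\in H^1_0(I;L^2)\cap L^2(I;H^2)$ has spatial support in a compact subset of $B_R\setminus\{0\}$, then
\begin{align}\label{eq:carleman}
 a^{1/2}\big(m\|r^{-3/2}\rho\phi\|+\|r^{-1/2}\rho\nabla\phi\|\big)\le c\|\rho P_b\phi\| .
\end{align}
For functions of $x$ alone, the same inequality holds in $L^2(B_R)$ with $\Delta$ in place of $P_b$.
\end{Lem}

\begin{proof}
The length of the time interval will play no role, so by parabolic scaling we may take $R=1$, with $\La$ replaced by $R^2\La$. By density we may take $\phi$ smooth and compactly supported.

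\emph{Conjugation.} Put $s=\log r$ and work on the cylinder $(-\infty,0)\times\mathbb{S}^{d-1}$, with covariant derivative $D$ and Laplacian $\Delta_{\rm cyl}=\partial_s^2+\Delta_{\mathbb S}$. Integrals and norms of $g$ below are taken with respect to $ds\,d\theta\,dt$. Set
\[
 \kappa=\frac{d-2}2,\qquad \tau=m+1,\qquad q=\tau-ar,\qquad g=r^{\kappa-\tau}e^{ar}\phi .
\]
Then $\tau/2\le q\le\tau$ and $q_s=-ar$. Let $Y$ be the vector field $r^2b\cdot\nabla$ written on the cylinder, and let $\beta=b\cdot x$ be its $s$-component. Then
\[
 |Y|+|DY|\le c\La r,\qquad |\beta_t|\le\La^2r .
\]
Since $r^2\Delta=\partial_s^2+2\kappa\partial_s+\Delta_{\mathbb S}$, and $\partial_s$ acting on $\phi$ corresponds to $\partial_s+q-\kappa$ acting on $g$, we obtain
\[
 r^{2+\kappa-\tau}e^{ar}P_b\phi=Sg+Ag,\qquad A=A_0+A_1+A_2,
\]
where
\begin{gather*}
 Sg=-\Delta_{\rm cyl}g-Vg,\qquad V=q^2-\kappa^2-(q-\kappa)\beta,\\
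 A_0g=-2qg_s+ar\,g,\qquad A_1g=r^2g_t,\qquad A_2g=Y\cdot Dg .
\end{gather*}
Because $\La\le a\le\tau$,
\begin{align}\label{eq:V}
 |V|+|DV|\le c\tau^2,\qquad |V_s+2aqr|\le c\tau\La r,\qquad |V_t|\le c\tau^2\La r .
\end{align}
Let $X=\int r(|Dg|^2+\tau^2g^2)$. Since $ds\,d\theta=r^{-d}dx$, we have $\|Sg+Ag\|=\|\rho P_b\phi\|$, and the square of the left side of \eqref{eq:carleman} is at most $caX$. It remains to show that $aX\le c\|Sg+Ag\|^2$.

\emph{Cross terms.} Integration by parts gives
\begin{align*}
 2\langle Sg,A_0g\rangle&=\int\big(4ar\,g_s^2-ar\,g^2-2qV_s\,g^2\big),\\
 2\langle Sg,A_1g\rangle&=4\langle g_s,A_1g\rangle+\int r^2V_t\,g^2,\\
 2\langle Sg,A_2g\rangle&=\int\big(2\,DY(Dg,Dg)-(\dv Y)|Dg|^2+\dv(VY)\,g^2\big).
\end{align*}
In the first identity the angular terms cancel because $q_s=-ar$. By \eqref{eq:V}, the first expression is at least $\int(4q^2-1)ar\,g^2-c\La X$. The integral in the second, and all of the third, are bounded in absolute value by $c\La X$. In the remaining term we substitute $A_1=A-A_0-A_2$:
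\[
 4\langle g_s,A_1g\rangle=4\langle g_s,Ag\rangle+\int\big(8q\,g_s^2+2ar\,g^2\big)-4\int g_s\,Y\cdot Dg .
\]
The last term is again bounded by $c\La X$. Also $\|Ag\|^2+4\langle g_s,Ag\rangle+\int8q\,g_s^2\ge\|Ag+2g_s\|^2\ge0$. Adding these estimates and using $4q^2\ge\tau^2$, we find
\begin{align}\label{eq:commutator}
 \|Sg+Ag\|^2\ge\|Sg\|^2+a\tau^2\int rg^2-c\La X .
\end{align}

\emph{The gradient.} The identity $\int r|Dg|^2=\langle Sg,rg\rangle+\int(V+\frac12)rg^2$ yields
\[
 X\le\tau^{-2}\|Sg\|^2+c\tau^2\int rg^2 .
\]
With \eqref{eq:commutator}, this gives $aX\le c\|Sg+Ag\|^2+c\La X$. The last term is absorbed if $c_0$ is large. The elliptic estimate follows from the same computation with $b=0$ and $A_1=A_2=0$.
\end{proof}

Next we remove the support condition and couple the vorticity to the velocity.

\begin{Prop}\label{prop:system}
After increasing $c_0$, let $c_0\La\le a\le m/2$, and let $u,v$ be $\La$-admissible on $B_R\times I$. Let $z\in L^2(I;H^3(B_R))$ be divergence-free, with $\zeta=\curl z$ and $\partial_t\zeta\in L^2$. Put
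\begin{align*}
 \EE(z)&:=a^2\|\Psi z\|+a\|\Psi\nabla z\|+a^{1/2}\|\Psi\nabla\zeta\|,\\
 \RR(z)&:=m^3e^a\big([z]_{B_R\times I}+\delta^{-m-2}[z]_{B_{2\delta R}\times I}\big).
\end{align*}
Then, with $c$ independent of $\La,a,m,\delta$,
\begin{align}\label{eq:system}
 \EE(z)+\|\Psi P_v\zeta\|\le c\big(\|\Psi L_{v,u}z\|+\RR(z)\big).
\end{align}
\end{Prop}

\begin{proof}
Since $(1-1/m)^{-m}\le4$, we have
\[
 \rho\,(|\nabla\chi|+|\nabla^2\chi|)\le ce^a\big(m^2+\delta^{-m-2}\mathbf 1_{\{r<2\delta\}}\big).
\]
Each term below that contains a derivative of $\chi$ has a coefficient of size at most $cm$, and is therefore bounded by $c\RR(z)$. For the time cutoff, we separate the cases $\eta\ge r^{3/2}$ and $\eta<r^{3/2}$. Since $m\ge3$, this gives
\[
 |(\eta^m)'|\le2m\eta^{m-1}\le2m\big(r^{-3/2}\eta^m+r^m\big).
\]
Apply \eqref{eq:carleman} with $b=v$ to each component of $\eta^m\chi\zeta$. As $r\le1$ and $r^m\rho\le e^a$, we obtain
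\[
 a^{1/2}\big(m\|r^{-3/2}\Psi\zeta\|+\|\Psi\nabla\zeta\|\big)\le c\|\Psi P_v\zeta\|+cm\|r^{-3/2}\Psi\zeta\|+c\RR(z).
\]
The middle term on the right is absorbed because $a\ge c_0$.

Since $z$ is divergence-free, $|\Delta z|\le c|\nabla\zeta|$. Apply the elliptic estimate to $\chi z(t)$, multiply by $a^{1/2}\eta^m$, and take the $L^2$ norm in time. Using $m\ge a$, we get
\[
 a^2\|\Psi z\|+a\|\Psi\nabla z\|\le ca^{1/2}\|\Psi\nabla\zeta\|+c\RR(z).
\]
Hence $\EE(z)\le c\|\Psi P_v\zeta\|+c\RR(z)$. Finally, admissibility gives
\[
 \|\Psi(L_{v,u}z-P_v\zeta)\|\le c\La^{3/2}\|\Psi z\|+c\La\|\Psi\nabla z\|\le c\,c_0^{-1}\EE(z),
\]
which is absorbed for large $c_0$.
\end{proof}

\subsection{The Schwarz lemma: Proof of Theorem \ref{thm:schwarz}}\label{sect:schwarz}
Let $w$ be the difference of two smooth, $\La$-admissible solutions. By \eqref{eq:diff}, $L_{v,u}w=0$. Take $a=c_0\La$ in Proposition \ref{prop:system}. For every real $m\ge3a$ and every $0<\lambda\le1$ we obtain
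\begin{align}\label{eq:three}
 [w]_{(B_{\lambda R}\setminus B_{2\delta R})\times I'}\le m^3e^{c\La}\lambda^m\big([w]_{B_R\times I}+\delta^{-m-2}[w]_{B_{2\delta R}\times I}\big).
\end{align}
Indeed, if $\lambda\le1-1/m$, then $\Psi\ge\lambda^{-m}$ on the set on the left. Otherwise $\lambda^m\ge1/4$ and the inequality is trivial.

Now suppose that $T_nw=0$ on $I$. Taylor's theorem gives $[w]_{B_{2\delta R}\times I}=O(\delta^{n-1+d/2})=O(\delta^n)$. Choose $m=n-3$ and let $\delta\to0$ in \eqref{eq:three}. This proves \eqref{eq:schwarz}. The last assertion of the theorem follows from Lemma \ref{lem:jets}. \qed

\subsection{Determining observables: Proof of Theorem \ref{thm:det}}
We use the parameters \eqref{eq:params}, so constants that depend on $R$ are universal. The next estimate serves for both Theorem \ref{thm:det} and Theorem \ref{thm:sync}.

\begin{Lem}\label{lem:coercive}
Let $n\ge c\La$ and $\eps>0$. There are $\delta$ and $K$, depending only on $n$ and $\eps$, with the following property. Let $u,v\in\KK_0$, let $z$ be a difference of two elements of $\KK_0$, and put $\zeta=\curl z$ and
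\[
 \QQ_{v,u}(z)^2:=\|L_{v,u}z\|_\Psi^2+\|z\|_b^2+K^2\|T_nz\|_{L^2(I)}^2 .
\]
Then, with universal $c$,
\begin{align}\label{eq:coercive}
 \|z(0)\|_{L^2}\le c\,\QQ_{v,u}(z),\qquad \|z\|_\Psi\|\nabla\zeta\|_\Psi\le cn^{-5/2}\QQ_{v,u}(z)^2 .
\end{align}
\end{Lem}

\begin{proof}
By \eqref{eq:heatbound} and $z\in L^2(I;H^k)$, we have $\partial_t\zeta\in L^2$. So Proposition \ref{prop:system} applies to the periodic extension of $z$. By periodicity, $[z]_{B_R\times I}\le c\|z\|_{L^2(I;H^2)}$. By Taylor's theorem and the embedding $H^k\subset C^{n+1}$,
\[
 [z]_{B_{2\delta R}\times I}\le C_n\big(\|T_nz\|_{L^2(I)}+\delta^n\|z\|_{L^2(I;H^k)}\big).
\]
Since $m^3e^{a-2m}\le ce^{-m}$ and $n=m+3$, it follows that
\[
 e^{-2m}\RR(z)\le ce^{-m}\|z\|_{L^2(I;H^2)}+C_n\delta\|z\|_{L^2(I;H^k)}+C_n\delta^{-m-2}\|T_nz\|_{L^2(I)} .
\]
Choose $\delta\le1/100$ with $C_n\delta\le\eps$, and set $K=C_n\delta^{-m-2}$. Then \eqref{eq:system} becomes
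\begin{align}\label{eq:periodic}
 a^2\|z\|_\Psi+a\|\nabla z\|_\Psi+a^{1/2}\|\nabla\zeta\|_\Psi+\|P_v\zeta\|_\Psi\le c\,\QQ_{v,u}(z).
\end{align}
This gives the second inequality in \eqref{eq:coercive}.

For the first, consider the period cell $[\pi,3\pi]\times[-\pi,\pi]$. On it we have $2\delta\le r\le e^{-2}$, and hence $\Psi\ge e^{2m}$ for $t\in I'$. Therefore $\|F\|_{L^2(\T^2\times I')}\le\|F\|_\Psi$ for every periodic $F$. From $\partial_t\zeta=\Delta\zeta-\dv(v\zeta)+P_v\zeta$ we get
\[
 \|\partial_tz\|_{L^2}=\|\partial_t\zeta\|_{\dot H^{-1}}\le\|\nabla\zeta\|_{L^2}+\La\|\nabla z\|_{L^2}+\|P_v\zeta\|_{L^2}.
\]
Since $\La\le a$, estimate \eqref{eq:periodic} bounds $z$ in $H^1(I';L^2)$, and so bounds $z(0)$ in $L^2$.
\end{proof}

We now fix the parameters. By \eqref{eq:smooth}, there is $C_1$ such that
\[
 \|w\|_{L^2(t_0+1,t_0+3;H^k)}\le C_1\|w(t_0)\|_{L^2}
\]
for the difference $w$ of any two solutions whose $L^2$ norms at $t_0$ are at most $2\pi\La$. Set $\eps=e^{-m}/C_1$, and take $\delta,K$ from Lemma \ref{lem:coercive}. Translate time so that $t_0=-2$. If one of the two solutions is $\La$-admissible on $[-2,1]$, then \eqref{eq:H2} gives
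\begin{align}\label{eq:background}
 \|w\|_b\le e^{c\La-n}\|w(-2)\|_{L^2}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Let $w=v-u$. Take $t$ so large that both solutions satisfy the bounds of Proposition \ref{prop:ball} from time $t$ on, and translate $t$ to $-2$. Then $u,v\in\KK_0$ and $L_{v,u}w=0$. By \eqref{eq:coercive} and \eqref{eq:background}, if $n/\La$ exceeds a universal constant, then
\begin{align}\label{eq:fulljet}
 \|w(0)\|_{L^2}\le\tfrac13e^{-n/2}\|w(-2)\|_{L^2}+cK\|T_nw\|_{L^2(I)} .
\end{align}

The polynomial of Lemma \ref{lem:jets} is Lipschitz on bounded sets, and its arguments are bounded by \eqref{eq:smooth} and (F). Hence $\|T_nw\|_{L^2(I)}\le C\|\DD_nw\|_{H^n(I)}$. By \eqref{eq:smooth} again, $\|\DD_nw\|_{H^{n+1}(I)}\le C\|w(-2)\|_{L^2}$. Interpolating $H^n(I)$ between $L^2(I)$ and $H^{n+1}(I)$ gives
\[
 cK\|T_nw\|_{L^2(I)}\le\tfrac13e^{-n/2}\|w(-2)\|_{L^2}+C_2\|\DD_nw\|_{L^2(I)} .
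\]
With \eqref{eq:fulljet}, this proves \eqref{eq:squeeze} for $\DD_n$. By Lemma \ref{lem:polygon} and \eqref{eq:smooth},
\[
 C_2\|\DD_nw\|_{L^2(I)}\le C_3h\|w(-2)\|_{L^2}+C_3h^{-n}\|\PP_{n,h}w\|_{L^2(I)} .
\]
Choosing $h_0\le1$ with $C_3h_0\le\frac13e^{-n/2}$ proves \eqref{eq:squeeze} for $\PP_{n,h}$.

If $\OO w(t)\to0$, then \eqref{eq:squeeze} shows that the finite number $\limsup_{t\to\infty}\|w(t)\|_{L^2}$ is zero. Convergence in $H^\ell$ follows from \eqref{eq:smooth}.
\end{proof}

\subsection{Convexity and synchronization: Proof of Theorem \ref{thm:sync}}
We keep the same $\eps,\delta,K$, and translate $I_j$ to $I$ when applying Lemma \ref{lem:coercive}.

\emph{Convexity.} Let $v$ and $v+z$ belong to $\KK_j$, and put $v_\theta=v+\theta z$ for $0\le\theta\le1$. The first and second derivatives of $\NN(v_\theta)$ in $\theta$ are $L_{v_\theta,v_\theta}z$ and $2z\cdot\nabla\zeta$. Also $|\NN(v_\theta)|\le3\La^{5/2}$, by the definition of $\KK_j$ and the bound $\sigma G\le\La^2$. Hence, by \eqref{eq:coercive},
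\begin{align*}
 \frac12\frac{d^2}{d\theta^2}\JJ_j(v_\theta)
 &\ge\QQ_{v_\theta,v_\theta}(z)^2-6\La^{5/2}\|z\|_\Psi\|\nabla\zeta\|_\Psi\\
 &\ge\big(1-c(\La/n)^{5/2}\big)\QQ_{v_\theta,v_\theta}(z)^2\ \ge\ \frac{\eps^2}2\|z\|_{L^2(I_j;H^k)}^2,
\end{align*}
provided $n/\La$ is large. So $\JJ_j$ is strongly convex, and every minimizing sequence is Cauchy in $L^2(I_j;H^k)$. Its limit $v$ lies in $\KK_j$. Along the sequence, the residuals are uniformly bounded and converge to $\NN(v)$ in distributions, hence weakly in $L^2$. By lower semicontinuity $v$ is a minimizer, and by strong convexity it is unique.

\emph{Convergence.} Choose $j_0\ge0$ so that $u$ satisfies the bounds of Proposition \ref{prop:ball} for $t\ge2j_0$. Let $e_j=\|\hat v_j-u(2j)\|_{L^2}$. Since $|\hat v_j|\le\La$ for every $j$, we have $e_{j_0}\le4\pi\La$, and \eqref{eq:background} applies to $v_j^b-u$ for $j>j_0$. For such $j$ we have $u\in\KK_j$ and $\NN(u)=0$, so
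\[
 \JJ_j(v_j^a)^{1/2}\le\JJ_j(u)^{1/2}\le e^{c\La-n}e_{j-1}+K\|y-T_nu\|_{L^2(I_j)} .
\]
The quantity $\JJ_j(v)^{1/2}$ is a Hilbert norm of the triple $(\NN(v),\,v-v_j^b,\,T_nv-y)$. By \eqref{eq:diff}, the distance between the triples of $v_j^a$ and of $u$ is $\QQ_{v_j^a,u}(v_j^a-u)$. This distance is therefore at most $2\JJ_j(u)^{1/2}$. By \eqref{eq:coercive}, for $n/\La$ large,
\[
 e_j\le e^{-n/2}e_{j-1}+cK\|y-T_nu\|_{L^2(I_j)} .
\]
For $j\ge j_0$ and $2j+1\le t<2j+3$, estimate \eqref{eq:smooth} gives $\|\tilde v(t)-u(t)\|_{H^\ell}\le Ce_j$. Iterating the recursion yields \eqref{eq:sync} with $t_0=2j_0+3$. \qed

\subsection{Walls and three dimensions: Proof of Theorem \ref{thm:walls}}
In this proof, $C$ depends only on $\Om$ and the position of the origin. Translate $t$ to $-2$ and put $w=v-u$. By \eqref{eq:H2},
\[
 E:=[w]_{\Om\times I}\le e^{C\La}\|w(-2)\|_{L^2}.
\]

If $\Om=\T^3$, apply Theorem \ref{thm:schwarz} with $R=100$ and $\lambda=e^{-2}$. The ball $B_{\lambda R}$ contains a period cell, so \eqref{eq:energy} gives
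\[
 \|w(1)\|_{L^2}\le e^{2\La}\|w\|_{L^2(\T^3\times I')}\le n^3e^{C\La-2n}\|w(-2)\|_{L^2}.
\]
This proves the claim with $\gamma=1$.

Now let $\Om$ be a bounded domain, and let $\Om_h$ be the set of its points at distance more than $h$ from the wall. As in \cite{BBJ}, viscosity controls a thin layer along the wall. Hardy's inequality gives $\|w\|_{L^2(\Om\setminus\Om_h)}^2\le Ch^2\|\nabla w\|_{L^2}^2$. Choose $h$ so that $Ch^2=1/(6\La)$. Then \eqref{eq:energy} implies
\[
 \frac d{dt}\|w\|_{L^2}^2+10\La\|w\|_{L^2}^2\le12\La\|w\|_{L^2(\Om_h)}^2 .
\]
Using this on $I'$, and \eqref{eq:energy} on the rest of $(-2,1)$, we find
\[
 \|w(1)\|_{L^2}^2\le e^{-6\La}\|w(-2)\|_{L^2}^2+12\La e^{\La}\|w\|_{L^2(\Om_h\times I')}^2 .
\]
It therefore suffices to prove
\begin{align}\label{eq:interior}
 \|w\|_{L^2(\Om_h\times I')}\le e^{-4\La}\|w(-2)\|_{L^2}.
\end{align}

We propagate smallness along chains of balls. Let $B(x,\ell)\subset\Om$ and $\ell^2<T\le1$. The Navier--Stokes scaling from this ball to $B_1$ preserves $\La$-admissibility and changes $[\,\cdot\,]$ by a factor between $\ell^c$ and $\ell^{-c}$. Apply \eqref{eq:three} with $R=1$, $\lambda=1/2$, $\delta=1/100$, and $m=\mu/10$, on at most $c\ell^{-2}$ time translates. We have $100^m\le e^{\mu/2}$ and $2^{-m}\le e^{-\mu/15}$. So, for $\mu\ge c(\La+\log(1/\ell))$,
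\begin{align}\label{eq:step}
 [w]_{B(x,\ell/50)\times(-T,T)}\le e^{-\mu}E
 \quad\Longrightarrow\quad
 [w]_{B(x,\ell/2)\times(-T+\ell^2,T-\ell^2)}\le e^{-\mu/20}E .
\end{align}

Every $x\in\Om_h$ can be reached by balls $B(x_i,\ell_i)\subset\Om$, $0\le i\le N$, with $x_0=0$, $x_N=x$, and
\[
 B(x_{i+1},\ell_{i+1}/50)\subset B(x_i,\ell_i/2),\quad \sum_i\ell_i^2\le\frac14,\quad \ell_i\ge(C\La)^{-1/2},\quad N\le C\log(2\La).
\]
To build such a chain, cross the interior with a bounded number of balls of a fixed small radius. If $x$ is near the wall, then approach it along a normal with geometrically decreasing radii.

For $n\ge C\La$, Theorem \ref{thm:schwarz}, rescaled in the same way and with $\lambda=1/50$, gives the hypothesis of \eqref{eq:step} on the first ball with $\mu=n$ and $T=1-\ell_0^2$. Each step divides $\mu$ by $20$, and $20^{N+1}\le(2\La)^C$. Hence there is $\gamma$ such that, for any large $M$, the condition $n\ge CM\La^\gamma$ keeps $\mu\ge M\La$ throughout the chain. Then \eqref{eq:step} applies at every step, and the total loss of time at each end is at most $1/2$. We conclude that
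\[
 [w]_{B(x,\ell_N/2)\times I'}\le e^{-M\La}E .
\]
The set $\Om_h$ is covered by $C\La^{d/2}$ such balls. Taking $M$ large proves \eqref{eq:interior}. \qed

\appendix

\section{Absorbing ball estimates: Proof of Proposition \ref{prop:ball}}\label{sect:app}

Write $\omega=\omega_u$. All bounds on $u$ below hold for sufficiently large $t$.

\emph{The vorticity.} We use duality and the argument of Nash \cite{Na}. Fix $t$, and let $\theta$ solve
\[
 \partial_s\theta=\Delta\theta+u(t-s)\cdot\nabla\theta
\]
with smooth, mean-free data satisfying $\|\theta(0)\|_{L^1}\le1$. Then $\|\theta(s)\|_{L^1}\le1$ and $\frac d{ds}\|\theta\|_{L^2}^2=-2\|\nabla\theta\|_{L^2}^2$. Nash's inequality $\|\theta\|_{L^2}^2\le c\|\theta\|_{L^1}\|\nabla\theta\|_{L^2}$ and Poincar\'e's inequality give $\|\theta(s)\|_{L^2}\le cs^{-1/2}e^{-s/2}$. Consequently, over the part of $(s,2s)$ on which $\theta$ is defined,
\begin{align}\label{eq:dyadic}
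 \int_s^{2s}\|\nabla\theta\|_{L^2}\le s^{1/2}\|\theta(s)\|_{L^2}\le ce^{-s/2}.
\end{align}
By the vorticity equation,
\[
 \langle\omega(t),\theta(0)\rangle=\langle\omega(1),\theta(t-1)\rangle+\int_0^{t-1}\langle\curl f(t-s),\theta(s)\rangle\,ds .
\]
The first term tends to zero as $t\to\infty$, uniformly in $\theta(0)$. Bound the integrand by $\sigma G$ for $s\le1/\sigma$ and by $G\|\nabla\theta\|_{L^2}$ for larger $s$. Summing \eqref{eq:dyadic} over dyadic intervals, and then using the Biot--Savart law, we obtain
\[
 \|\omega\|_{L^\infty}+\|u\|_{L^\infty}\le M:=cG\log\sigma .
\]
By \eqref{def:Gamma}, we have $\Gamma\ge10$, $M\log\Gamma\le c\Gamma$, and $\sigma G\le\Gamma^2$.

\emph{The vorticity gradient.} Let $\ell=\Gamma^{-1/2}$, and pass to a frame that moves with a fluid particle. A field with vorticity bounded by $M$ is log-Lipschitz. So on the ball of radius $\ell$ about the particle, the drift in the vorticity equation is at most $cM\ell\log(1/\ell)\le c/\ell$. Apply the interior gradient estimate for the heat equation with bounded drift and source \cite[Chapter IV]{LSU} on a backward parabolic cylinder of radius $\ell$. It gives
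\[
 \|\nabla\omega\|_{L^\infty}\le c\big(\ell^{-1}M+\ell\,\sigma G\big)\le c\Gamma^{3/2}.
\]

\emph{The remaining bounds.} Let $Z$ be a Fourier multiplier whose symbol is homogeneous of degree zero and smooth away from the origin. A Littlewood--Paley decomposition, split at frequency $\Gamma$, gives
\[
 \|Z\phi\|_{L^\infty}\le c\log\Gamma\,\|\phi\|_{L^\infty}+c\Gamma^{-1}\|\nabla\phi\|_{L^\infty}.
\]
Taking $\phi=\omega$ yields $\|\nabla u\|_{L^\infty}\le c\Gamma$. With $\mathbb P$ the Leray projection,
\[
 \partial_tu=\nabla^\perp\omega-\mathbb P(\omega u^\perp)+f .
\]
Take $\phi=\omega u^\perp$, for which $\|\phi\|_{L^\infty}\le M^2$ and $\|\nabla\phi\|_{L^\infty}\le c\Gamma^{5/2}$. Since $\|f\|_{L^\infty}\le c\sigma G$, we get $\|\partial_tu\|_{L^\infty}\le c\Gamma^2$. Finally,
\[
 |(\partial_t-\Delta)\omega|=|\curl f-u\cdot\nabla\omega|\le c\Gamma^{5/2}.
\]
All of the required bounds now hold with $\La=c_*\Gamma$, for a sufficiently large universal $c_*$. \qed

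\end{document}
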